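# Attribute Recommendation with Preprocessing and the Length of Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang and Chakrabarti rank the attributes of a table by the $\ell 1$ distance between their distributions in two ad-hoc subsets, and find the top-K by querying random partitions. We ask how much any other preprocessing could save. We allow unlimited computation, treat the predicates as black boxes, and count the rows on which they are evaluated. We take K to be a constant fraction of the attributes, and require 90% of the returned attributes to be within a tolerance $\Delta$ of the top-K.

The answer is governed by locally decodable codes. Let $c$ bound the number of values of an attribute. For fixed selectivity and $\Delta$, the number of rows needed is at most a constant times the message length of the best constant-query code of length $O(c)$. Conversely, every such code forces a proportional number of rows at some fixed $\Delta$. When each predicate selects at least half of the table, there is a threshold at $\Delta=1/4$. Above it, $\Theta(\log c)$ rows are necessary and sufficient, while random partitions need $\Omega(\sqrt c)$. Below it, no preprocessing achieves $(\log c)^{O(1)}$.

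**KEYWORDS:** Exploratory analysis; Sampling; Lower bounds; Locally decodable codes

## 1. INTRODUCTION

An attribute recommender receives two predicates and reports the columns that best distinguish the two selected subsets. The table is known long before the predicates are. The system of Wang and Chakrabarti [16] uses that time to partition the rows at random. This paper studies the best possible use of that time.

**Example 1.** (*Costly Ad-hoc Predicates*) A table of support tickets has many attributes with large domains, such as product version and postal code. An analyst writes a classifier that splits the tickets into two halves by tone, and wants to shortlist the tenth of the attributes most related to the split. The classifier is expensive to run, and a few wrong entries in the shortlist are acceptable. On how many tickets must it be run? □

**Limits of existing results:** The $\ell 1$ confidence radius in [16] has order $\sqrt{c/m}$ after $m$ selected rows of a large table. Its algorithm therefore needs order $c$ rows, even at a constant utility gap. Optimal estimators from independent samples reduce this to $c/\log c$ [6, 13]. With an index one can sample rows that share a value, as in conditional sampling [4]. That costs a constant number of rows per attribute, so the total grows with the number of attributes. The lower bound of [16] concerns sampling algorithms, and does not address what can be learned from the table in advance.

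**Our approach:** Once the table is fixed, the utilities of its attributes cannot vary independently. If predicates can make $k$ utilities high or low in every pattern, then the predicates are the codewords of a locally decodable code (LDC) for $k$ bits, and the attributes are its decoders. Known limits on LDCs then show that a table has few essentially different utility vectors. A small sample identifies the right one. In the other direction, we turn any LDC into a hard table.

**Example 2.** (*Where 1/4 Comes From*) Mark the rows in the two halves of a table by $+1$ and $-1$. The utility of an attribute is the average of $|\theta|$, where $\theta$ is the mean mark in a group of rows that share a value. On $[-1,1]$, the polynomial $\theta^2+1/8$ is within $1/8$ of $|\theta|$. So pairs of rows from a group can detect any utility gap above $1/4$.

Now take groups of four rows whose marks are uniformly random subject to a prescribed product. The utility is $1/4$ if the product is $+1$, and $1/2$ if it is $-1$. Pairs look the same in the two cases. We show that the threshold between these situations is the threshold between two-query and four-query codes. □

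Our contributions, in the setting stated in the abstract, are as follows.

- For fixed selectivity $\beta$ and tolerance $\Delta$, we give a recommender whose cost is bounded by the message length of LDCs with $O(1/(\beta\Delta))$ queries. The cost is $O(c^{1-\Omega(\beta\Delta)})$, whatever the numbers of rows and attributes. (Section 3)
- We prove a converse for all preprocessing and all adaptive algorithms. Consequently, $c^{o(1)}$ rows suffice for every fixed $\beta$ and $\Delta$ if and only if binary constant-query LDCs of polynomial length do not exist. (Sections 4.1 and 4.2)
- For $\beta=1/2$ we prove the unconditional bounds of Table 1. (Section 4.3)
- We show that the logarithmic bound fails for random partitions, and fails for $K=1$ with many attributes. (Section 5)

| Tolerance $\Delta$ | Rows needed under the best preprocessing |
|---|---|
| fixed, above $1/4$ | $\Theta(\log c)$ |
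| fixed, below $1/4$ | at least $(\log c)^{\Omega(\log\log c/\log\log\log c)}$, at most $O(c^{1-\Omega(\Delta)})$ |
| $(\log c)^{-t}$, for fixed $t>2$ | at least $c^{1-2/t-o(1)}$ |

Table 1. Results for predicates that each select at least half of the rows

## 2. PROBLEM STATEMENT

Section 2.1 defines the task, Section 2.2 the cost model, and Section 2.3 the codes.

### 2.1. Attribute Recommendation

A table $T$ has $N$ rows and $C\ge2$ candidate attributes $A_1,\dots,A_C$, each with at most $c$ values. A *group* of $A_a$ is the set of rows that have one given value of $A_a$. Predicates $P_1,P_2$ select fractions $\beta_1,\beta_2\ge\beta$ of the rows, and the two subsets may overlap. As in [16], the utility of $A_a$ is
$$U_a=\tfrac12\|\mathbf p_1-\mathbf p_2\|_1,$$
where $\mathbf p_l$ is the distribution of $A_a$ among the rows that satisfy $P_l$. Let $U_{[K]}$ be the $K$-th largest utility.

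**Definition 1.** (*Accurate Recommendation*) Let $0<\Delta\le1$. An attribute is *good* if $U_a>U_{[K]}-\Delta$. A set of $K$ attributes is *accurate* if at least $0.9K$ of them are good. □

If $U_{[K]}-U_{[K+1]}\ge\Delta$, the good attributes are exactly the true top-K. Definition 1 then asks for 90% accuracy in the sense of [16, Section 3.2.1]. Our lower bounds hold even when this gap is promised. Our upper bounds do not need it.

### 2.2. System Architecture

**Preprocessing:** The recommender reads all of $T$ and may compute and store anything.

**Online recommendation:** A *probe* evaluates both predicates on one row. Probes may be chosen adaptively, and they are the only access to the predicates. Every row of a partition queried in [16] counts as a probe. Computation is not charged.

**Technical problem:** Fix a constant $R\ge2$. Let $m_{\beta,\Delta}(c)$ be the least $m$ with the following property. For every table of cardinality at most $c$ and every $K\ge C/R$, some recommender makes at most $m$ probes and, for each pair of predicates of selectivity at least $\beta$, is accurate with probability at least $2/3$. We study the growth of $m_{\beta,\Delta}(c)$ in $c$.

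### 2.3. Locally Decodable Codes

**Definition 2.** (*LDC*) A map $y:\{\pm1\}^k\to\{\pm1\}^n$ is a $(q,\varepsilon)$-LDC if each $i\in[k]$ has a randomized decoder with the following property. Given any word that differs from $y(\sigma)$ in at most $\varepsilon n$ positions, it reads at most $q$ positions non-adaptively and outputs $\sigma_i$ with probability at least $1/2+\varepsilon$. The code is *linear* if each position is a product of message bits. □

Let $\lambda_{q,\varepsilon}(n)$ be the largest $k$ over such codes of length at most $n$. Define $\lambda^{\rm lin}_{q,\varepsilon}(n)$ in the same way for linear codes. We use three known results.

**Fact 1** [8]. For fixed $\varepsilon$, we have $\lambda_{2,\varepsilon}(n)=O(\log n)$. For fixed even $q\ge4$, we have $\lambda_{q,\varepsilon}(n)=O(n^{1-2/q}\log n)$.

**Fact 2** ([7]; see [3, Theorem 1.9]). A $(q,\varepsilon)$-LDC has non-adaptive $q$-query decoders that read each position with probability at most $q/(\varepsilon n)$ and succeed on every uncorrupted codeword with probability at least $1/2+\varepsilon$.

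**Fact 3** [5]. For some $\varepsilon>0$, there are binary linear $(3,\varepsilon)$-LDCs of length $\exp\exp O(\sqrt{\log k\log\log k})$.

## 3. ALGORITHM AND ANALYSIS

Section 3.1 describes a recommender that chooses all its rows offline. Section 3.2 analyzes it. Constants in this section may depend on $\beta,\Delta,R$ and the degree $q$ chosen below.

### 3.1. Algorithm

We need four definitions.

• **Signed rows.** For $x\in[-1,1]^N$, let $\theta_a(r)$ be the mean of $x$ over the group of $A_a$ that contains row $r$. Put $F_a(x)=\mathbb E_r|\theta_a(r)|$, with $r$ uniform. Regarding predicates as 0/1 vectors, we have
$$U_a=\frac{F_a(x)}{2\beta}\qquad\text{for}\qquad x=\beta\Big(\frac{P_1}{\beta_1}-\frac{P_2}{\beta_2}\Big)\in[-1,1]^N. \tag{1}$$

• **Polynomial utility.** Let $E_q$ be the error of the best uniform approximation of $|\theta|$ on $[-1,1]$ by a polynomial of degree at most $q$. Jackson's theorem gives $E_q=O(1/q)$. Fix an even $q\ge2$ with
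$$\gamma\triangleq\beta\Delta-E_q>0,$$
and a best polynomial $\pi(\theta)=\sum_{l\le q}\pi_l\theta^l$. Put $B=\max\{1,\sum_l|\pi_l|\}$ and $G_a(x)=\mathbb E_r\,\pi(\theta_a(r))$. Then $|G_a(x)-F_a(x)|\le E_q$.

• **Group sample.** To sample for $A_a$, choose a group with probability proportional to its size, and draw $r_1,\dots,r_q$ independently and uniformly from it. Each $r_j$ is uniform over the table. The statistic
$$Y=\sum_{l=0}^q\pi_l\,x_{r_1}\cdots x_{r_l} \tag{2}$$
satisfies $|Y|\le B$ and $\mathbb EY=G_a(x)$.

• **Catalog.** Let $\mathcal G=\{(G_a(x))_{a\in[C]}:x\in[-1,1]^N\}$. Use the norm $\|g\|^2=\frac1C\sum_ag_a^2$, and put $t=\gamma/\sqrt{120R}$. The catalog $\mathcal N\subset[-B,B]^C$ is a smallest $t$-net of $\mathcal G$.

**Algorithm 1: CatalogTopK**

*Offline:*

1. Compute the catalog $\mathcal N$.
2. Draw $s_0$ independent uniform rows.
3. For $i=1,\dots,s$, independently draw a uniform $a_i\in[C]$ and a group sample for $A_{a_i}$.

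*Online:*

4. Probe the rows of line 2. Let $\hat\beta_l$ be the larger of $\beta$ and the observed selectivity of $P_l$.
5. Probe the rows of line 3. Compute $Y_i$ by Eq. (2) for $\hat x=\beta(P_1/\hat\beta_1-P_2/\hat\beta_2)$.
6. Find $\hat g\in\mathcal N$ that minimizes $\sum_i(\hat g_{a_i}-Y_i)^2$.
7. Return the $K$ attributes with the largest $\hat g_a$.

The algorithm makes $s_0+qs$ probes. When $C$ is large, most attributes are never sampled, and their ranks come from the catalog.

### 3.2. Theoretical Guarantee

**3.2.1. Correctness.** It suffices to estimate most of the utilities.

**Lemma 1.** (*From Estimates to Accuracy*) Suppose $|\hat U_a-U_a|<\Delta/2$ for all $a$ outside a set $Z$ with $|Z|\le K/10$. Then the $K$ attributes with the largest $\hat U_a$ form an accurate set.

*Proof.* We are done if every returned attribute outside $Z$ is good. Otherwise some returned $a\notin Z$ has $U_a\le U_{[K]}-\Delta$. Every true top-K attribute $b\notin Z$ then has $\hat U_b>U_{[K]}-\Delta/2>\hat U_a$, so it is returned. There are at least $0.9K$ such attributes, and all of them are good. □

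**3.2.2. Efficiency.** The sample size depends on the size of the catalog. Call attributes $a_1,\dots,a_d$ *$\omega$-shattered* if there are thresholds $\tau_i$ and, for each $\sigma\in\{\pm1\}^d$, a vector $x^\sigma\in[-1,1]^N$ such that
$$\sigma_i\big(G_{a_i}(x^\sigma)-\tau_i\big)\ge\omega\quad\text{for all }i. \tag{3}$$
The largest such $d$ is the fat-shattering dimension $\mathrm{fat}_\omega(\mathcal G)$.

**Fact 4.** For all $B,t>0$ there is $\omega>0$ such that the following holds for every $\mathcal G\subset[-B,B]^C$ with $d=\mathrm{fat}_\omega(\mathcal G)$. It has a $t$-net of size $\exp O(d+1)$ in the norm above [10], and a $t$-net of size $\exp O((d+1)\log^2C)$ in the maximum norm [2]. The constants depend only on $B$ and $t$.

The next lemma follows the idea of Briët, Dvir and Gopi [3] of reading a code off a shattered set. Its first step makes the code length depend on $c$ rather than $N$.

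**Lemma 2.** (*Shattered Attributes Form a Code*) For every $\omega>0$ there are $\varepsilon,\kappa>0$, independent of the table, such that $\mathrm{fat}_\omega(\mathcal G)\le\lambda_{q,\varepsilon}(\kappa c)+\kappa$.

*Proof.* Let $a_1,\dots,a_d$ satisfy Eq. (3). Note that $|\tau_i|\le B$.

First, we shrink the table. Fix $a$ and $x$. Let $w_j$ be the fraction of rows in group $j$, and let $v_j$ be the sum of $x$ over that group divided by $N$. Then
$$G_a(x)=\sum_j\Phi(w_j,v_j),\qquad \Phi(w,v)=w\,\pi(v/w),\qquad\Phi(0,0)=0.$$
With $\theta=v/w$, the partial derivatives of $\Phi$ are $\pi(\theta)-\theta\pi'(\theta)$ and $\pi'(\theta)$. On the convex cone $|v|\le w$, both are at most $\Lambda=(q+1)B$ in absolute value.

Form a table $T'$ from $n$ independent uniform rows, and mark its quantities by primes. Both $w'_j$ and $v'_j$ are unbiased and have variance at most $w_j/n$. Hence
$$\mathbb E|G'_a(x)-G_a(x)|\le2\Lambda\sum_j\sqrt{w_j/n}\le2\Lambda\sqrt{c/n}.$$
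Replacing one sampled row changes $G'_a(x)$ by at most $4\Lambda/n$. Once $2\Lambda\sqrt{c/n}\le\omega/8$, McDiarmid's inequality gives
$$\Pr\big[|G'_a(x)-G_a(x)|>\omega/4\big]\le2e^{-\Omega(n)}.$$
Take a union bound over the $d2^d$ pairs $(a_i,x^\sigma)$. Some $T'$ with $n=O(c+d)$ rows then satisfies Eq. (3) with margin $3\omega/4$.

Second, we encode. Put $L=\lceil4\Lambda/\omega\rceil$. Represent each entry of $x^\sigma$ on $T'$ by a block of $L$ signs whose mean is within $1/L$ of that entry. The block means satisfy Eq. (3) with margin $\omega/2$. The $nL$ signs are the codeword of $\sigma$.

Third, we decode. For bit $i$, draw a group sample for $A_{a_i}$ in $T'$. Read one independent uniform sign from the block of each sampled row, and use these signs in Eq. (2). Output a random sign with mean $(Y-\tau_i)/(2B)$. On an uncorrupted codeword, the output is $\sigma_i$ with probability at least $1/2+\omega/(8B)$. Each read is uniform over the codeword, so corrupting an $\varepsilon$ fraction lowers this probability by at most $q\varepsilon$. We have a $(q,\varepsilon)$-LDC with $\varepsilon=\omega/(8B(q+1))$.

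Thus $d\le\lambda_{q,\varepsilon}(O(c+d))$. If $d\le c$, this gives the claim. If $d>c$, then $d\le\lambda_{q,\varepsilon}(O(d))$, and Fact 1 bounds $d$ by a constant. □

**Theorem 1.** (*Upper Bound of Probes*) Fix $\beta$, $\Delta$ and an even $q\ge2$ with $E_q<\beta\Delta$. There are constants $\varepsilon,\kappa>0$ such that:

(a) $m_{\beta,\Delta}(c)=O(\lambda_{q,\varepsilon}(\kappa c))$. This is $O(\log c)$ if $q=2$, and $O(c^{1-2/q}\log c)$ otherwise.

(b) Without the restriction $K\ge C/R$, an accurate set can be found with probability $2/3$ using $O\big(\frac CK\,\lambda_{q,\varepsilon}(\kappa c)\log^3C\big)$ probes.

*Proof.* By Hoeffding's inequality, a constant $s_0$ ensures $|\hat\beta_l-\beta_l|\le\beta\gamma/4$ for $l=1,2$ with probability at least $5/6$. Condition on such an outcome. Then $\hat x\in[-1,1]^N$ is fixed, and $\|\hat x-x\|_\infty\le\gamma/2$. Therefore
$$|G_a(\hat x)-F_a(x)|\le E_q+\gamma/2.$$
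Write $g^*=(G_a(\hat x))_a\in\mathcal G$ and $\hat U_a=\hat g_a/(2\beta)$. By Eq. (1) and Lemma 1, it suffices to show that, with probability at least $5/6$,
$$|\hat g_a-g^*_a|<\gamma/2\quad\text{for all but }K/10\text{ attributes.} \tag{4}$$

(a) For each $g\in\mathcal N$, the variables $(g_{a_i}-Y_i)^2$ are independent and lie in $[0,4B^2]$. Their mean is $\|g-g^*\|^2$ plus a term that does not depend on $g$. Take $s=O(1+\log|\mathcal N|)$. With probability at least $5/6$, all $|\mathcal N|$ empirical means are within $t^2$ of their expectations.

Some catalog entry is within $t$ of $g^*$, so $\|\hat g-g^*\|^2\le3t^2$. By Markov's inequality, the fraction of attributes with error at least $\gamma/2$ is at most $12t^2/\gamma^2=1/(10R)$. This proves Eq. (4). Fact 4 and Lemma 2 give $s=O(\lambda_{q,\varepsilon}(\kappa c))$, and Fact 1 gives the explicit bounds.

(b) Take $\mathcal N$ to be a $\gamma/8$-net in the maximum norm. Draw $s=\lceil(10C/K)\ln(12|\mathcal N|)\rceil$ uniform attributes. For each distinct one, average $O(\log C)$ group samples. With probability at least $11/12$, every average is within $\gamma/16$ of its mean.

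Choose $\hat g\in\mathcal N$ to minimize the largest deviation from these averages. The minimum is at most $3\gamma/16$, so $\hat g$ is within $\gamma/4$ of $g^*$ on every sampled attribute. An entry that violates Eq. (4) has this property with probability at most $e^{-sK/(10C)}\le1/(12|\mathcal N|)$. A union bound proves Eq. (4). Fact 4 and Lemma 2 again bound $\log|\mathcal N|$. □

For $q=2$, the catalog of Algorithm 1 has $c^{O(1)}$ entries. If each entry's top-K list is stored, the online work is polynomial in $c$, plus the time to write the answer. We do not claim that the catalog can be built efficiently.

## 4. LOWER BOUND

We now build tables from codes. Section 4.1 gives the construction, Section 4.2 applies it to arbitrary LDCs, and Section 4.3 locates the threshold.

### 4.1. Derivation

**Definition 3.** (*Hard Table*) A table with $2k$ attributes $A_{i,u}$, for $i\in[k]$ and $u=\pm1$, is *$(k,\beta,\Delta)$-hard* if the following holds. For each $\sigma\in\{\pm1\}^k$ there are predicates of selectivity at least $\beta$ under which the utility of every $A_{i,\sigma_i}$ exceeds that of every $A_{j,-\sigma_j}$ by at least $\Delta$. □

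**Lemma 3.** (*Probes on a Hard Table*) On such a table, with $K=k$, a recommender that is accurate with probability $2/3$ needs at least $k/5-1$ probes.

*Proof.* Draw $\sigma$ uniformly. Fix the recommender's coins so that it is accurate with probability at least $2/3$ over $\sigma$. With $m$ probes it has at most $4^m$ possible outputs. For a fixed output, the number of good attributes is a sum of $k$ independent variables in $[0,1]$ with total mean $k/2$. By Hoeffding's inequality, that output is accurate with probability at most $e^{-0.32k}$. Hence $4^me^{-0.32k}\ge2/3$, which gives the bound. □

**Definition 4.** (*Parity Code*) Let $q$ be even. A *parity code* with locality $q$, coverage $\alpha$ and bias $b>0$ is a map $y:\{\pm1\}^k\to\{\pm1\}^n$ with the following structure. For each $i$ there is a family $M_i$ of disjoint $q$-sets that covers exactly $\alpha n$ positions, and each $e\in M_i$ has a sign $s_e$. The quantity
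$$b_i(\sigma)\triangleq\frac1{|M_i|}\sum_{e\in M_i}s_e\prod_{j\in e}y_j(\sigma)$$
satisfies $\sigma_ib_i(\sigma)\ge b$ for all $\sigma$. □

Let $\bar z$ be the mean of the coordinates of a uniform $z\in\{\pm1\}^q$, and define
$$f_q\triangleq\mathbb E\Big[|\bar z|\prod_jz_j\Big]=\frac{2^{-q}}q\sum_l(-1)^l\binom ql|q-2l|=\frac{(-1)^{q/2-1}\,2^{2-q}}q\binom{q-2}{q/2-1}.$$
The last equality holds because the centered second difference of $l\mapsto|q-2l|$ is $4$ at $l=q/2$ and $0$ elsewhere. In particular, $f_2=1/2$, $f_4=-1/8$, and $|f_q|\ge q^{-3/2}/\sqrt2$.

**Lemma 4.** (*From a Code to a Table*) A parity code yields a $(k,\frac12,2\alpha b|f_q|)$-hard table with $2^{q-1}n$ rows and complementary predicates. The number of rows also bounds its cardinality.

*Proof.* For each position $j$ and sign $s$, create $2^{q-2}$ rows of type $(j,s)$. Given $\sigma$, mark these rows with $s\,y_j(\sigma)$. Let $P_1$ select the rows marked $+1$, and $P_2$ the rest. Each selects half of the table, and the marks are the vector $x$ of Eq. (1).

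Define $A_{i,u}$ as follows. For each $e\in M_i$ and each $z\in\{\pm1\}^e$ with $\prod_jz_j=us_e$, form a group with one row of type $(j,z_j)$ for every $j\in e$. Each type over $e$ is requested exactly $2^{q-2}$ times, so these groups can be chosen to partition the rows over $e$. Put the rows of all uncovered positions into one further group, whose mean mark is $0$. The table does not depend on $\sigma$.

Over the groups of $e$, the vector of marks runs once through all sign vectors with product $us_e\prod_{j\in e}y_j(\sigma)$. So the mean mark $\theta$ in the group of a uniform row satisfies, for every function $h$,
$$\mathbb E\,h(\theta)=(1-\alpha)h(0)+\alpha\,\mathbb E\,h(\bar z)+\alpha\,u\,b_i(\sigma)\,\mathbb E\Big[h(\bar z)\prod_jz_j\Big]. \tag{5}$$
Taking $h(\theta)=|\theta|$ gives
$$U_{i,u}=\alpha\,\mathbb E|\bar z|+\alpha\,u\,b_i(\sigma)f_q.$$
This proves the claim, after exchanging the names of $A_{i,1}$ and $A_{i,-1}$ if $f_q<0$. □

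### 4.2. Arbitrary Codes

**Lemma 5.** (*Normal Form*) Fix an even $q$ and $\varepsilon>0$. Every sufficiently long $(q,\varepsilon)$-LDC with $k$ message bits and length $n$ yields a parity code of locality $q$ with $\Omega(k)$ message bits and length $(q+1)n$. Its coverage and bias are bounded below by positive constants.

*Proof.* Use the decoders of Fact 2. When decoder $i$ reads a set $S$, its expected output is a function $\phi_S:\{\pm1\}^S\to[-1,1]$. We have $\sigma_i\,\mathbb E_S\,\phi_S(y(\sigma))\ge2\varepsilon$.

Draw $S$, then a uniform subset $e\subseteq S$, then a sign $s_e$ with mean $2^{|S|-q}\hat\phi_S(e)$. Here $\hat\phi_S(e)$ is the Fourier coefficient. For all $\sigma$,
$$\sigma_i\,\mathbb E\Big[s_e\prod_{j\in e}y_j(\sigma)\Big]\ge b_0\triangleq2^{1-q}\varepsilon.$$
Append $qn$ positions fixed to $+1$, and pad $e$ to size $q$ with uniformly chosen new positions. Each position lies in $e$ with probability at most $q/(\varepsilon n)$.

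Draw $\mu=\lfloor\varepsilon b_0n/(32q^2)\rfloor$ such signed sets independently. Each meets another with probability at most $b_0/32$. So with probability at least $3/4$, at most $b_0\mu/8$ of them meet another.

Keep $k'=\min\{k,\lfloor\mu b_0^2/8\rfloor-1\}$ message bits and fix the others. An LDC is injective, so $k\le n$ and $k'=\Omega(k)$. By Hoeffding's inequality, the empirical correlation with $\sigma_i$ is at least $b_0/2$ for all remaining messages, except with probability $2^{k'}e^{-\mu b_0^2/8}\le1/2$.

For each $i$, fix an outcome with both properties. Delete exactly $\lfloor b_0\mu/8\rfloor$ sets, including all that meet another. The remaining sets are disjoint, have bias at least $b_0/4$, and cover the same constant fraction of positions for every $i$. □

**Theorem 2.** (*Lower Bound of Probes*) Fix $q$ and $\varepsilon>0$.

(a) There are $\Delta,\kappa>0$ such that $m_{1/2,\Delta}(c)\ge\lambda_{q,\varepsilon}(c/\kappa)/\kappa-1$.

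(b) For every $\Delta<1$ there are $\beta,\kappa>0$ such that $m_{\beta,\Delta}(c)\ge\lambda_{q,\varepsilon}(c^{1/\kappa})/\kappa-1$.

*Proof.* We may take $q$ even. Codes of bounded length are covered by enlarging $\kappa$. Part (a) follows from Lemmas 5, 4 and 3.

For (b), we enlarge the gap of the same table by the product and XOR operations of Sahai and Vadhan [11]. An attribute with group weights $w_j$ and mean marks $\theta_j$ has $p_{1j}=w_j(1+\theta_j)$ and $p_{2j}=w_j(1-\theta_j)$. Its *affinity* is
$$H\triangleq\sum_j\sqrt{p_{1j}p_{2j}}=\mathbb E\sqrt{1-\theta^2}.$$
In the Taylor series of $h(\theta)=\sqrt{1-\theta^2}$, every power $\theta^{2l}$ with $l\ge1$ has a negative coefficient. Also $\mathbb E[\bar z^{2l}\prod_jz_j]\ge0$, with strict inequality at $2l=q$. So $\mathbb E[h(\bar z)\prod_jz_j]<0$.

By Eq. (5), there are a number $\rho$, common to all attributes and messages, and a constant $\eta>0$ such that
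$$H\le\rho-\eta\ \text{ if }u=\sigma_i,\qquad H\ge\rho+\eta\ \text{ if }u=-\sigma_i.$$
Here $\eta\le\rho\le1$.

Let $V$ be the total variation distance between $\mathbf p_1^{\otimes D}$ and $\mathbf p_2^{\otimes D}$. Summing the pointwise minimum of these distributions gives
$$1-V=H^D\,\mathbb E\,e^{-|W|/2}.$$
Here $W$ is a sum of $D$ independent copies of $\ln(p_{1j}/p_{2j})$, with $j$ drawn in proportion to $\sqrt{p_{1j}p_{2j}}$. (If $H=0$, then $V=1$.) Each term is at most $\ln q$ in absolute value. It is symmetric by Eq. (5), because $q$ is even. Jensen's inequality therefore gives
$$H^Dq^{-\sqrt D/2}\le1-V\le H^D.$$

Put $J=\lceil\rho^{-D}\rceil$. The rows of the new table are the $J\times D$ arrays of old rows, and each attribute is applied entrywise. Say that a line of an array has type $l$ if all its $D$ entries satisfy $P_l$. Both new predicates require every line to have a type. The first also requires an even number of lines of type 2, and the second an odd number. Each has selectivity at least $2^{-DJ}$.

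The two distributions of a new attribute differ by $2^{1-J}(\mathbf p_1^{\otimes D}-\mathbf p_2^{\otimes D})^{\otimes J}$, so its utility is $V^J$. Thus
$$V^J\ge1-2(1-\eta)^D\ \text{ if }u=\sigma_i,\qquad V^J\le\exp\big(-(1+\eta)^Dq^{-\sqrt D/2}\big)\ \text{ if }u=-\sigma_i.$$
For a large constant $D$, the gap is at least $\Delta$. Since $J\le2\eta^{-D}$, the selectivity is bounded below by a constant and the cardinality is $n^{O(1)}$. Lemma 3 completes the proof. □

Theorems 1(a) and 2(a) together give the following.

**Corollary 1.** (*Equivalence*) We have $m_{\beta,\Delta}(c)\le c^{o(1)}$ for all fixed $\beta,\Delta$ if and only if $\lambda_{q,\varepsilon}(n)\le n^{o(1)}$ for all fixed $q,\varepsilon$. □

### 4.3. Predicates of Selectivity One Half

Theorem 2(a) gives only a small gap. To approach $1/4$ without lowering the selectivity, we need locality 4, bias 1, and coverage close to 1.

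**Lemma 6.** (*Nearly Full Coverage*) Fix $\varepsilon>0$ and $\alpha<1$. A linear $(4,\varepsilon)$-LDC of length $n\ge2$ yields a parity code with the same message length, locality 4, bias 1, coverage at least $\alpha$, and length $n^{O(1)}$.

*Proof.* For each $i$, take a maximal family of disjoint sets of at most four positions whose product is identically $\sigma_i$. We claim that it covers more than $\varepsilon n$ positions. If not, overwrite the covered positions with $+1$. By maximality and linearity, any four uncovered positions are jointly independent of $\sigma_i$ when $\sigma$ is uniform. The decoder would then succeed with probability $1/2$, a contradiction.

Keep $\lceil\varepsilon n/4\rceil$ sets for each $i$, and pad them to size four using $3n$ new positions fixed to $+1$. This gives a parity code of length $4n$, with bias 1, all signs positive, and coverage $\alpha_0\ge\varepsilon/4$.

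Now index positions by tuples in $[4n]^D$, and store $y_{j_1}\cdots y_{j_D}$ at $(j_1,\dots,j_D)$. If a tuple has a coordinate covered by $M_i$, let the first such coordinate range over its set in $M_i$, and keep the other coordinates fixed. This does not change which coordinate is the first covered one. So the resulting sets of four tuples partition the tuples that have a covered coordinate.

The product over each set is $\sigma_i$, because every fixed coordinate contributes its sign four times. The coverage is $1-(1-\alpha_0)^D$, which is at least $\alpha$ for a constant $D$. □

**Theorem 3.** (*Threshold at One Quarter*) Fix $\Delta$.

(a) If $1/4<\Delta\le1$, then $m_{1/2,\Delta}(c)=\Theta(\log c)$.

(b) If $\Delta<1/4$, then for every $\varepsilon>0$ there is $\kappa$ such that $m_{1/2,\Delta}(c)\ge\lambda^{\rm lin}_{4,\varepsilon}(c^{1/\kappa})/5-1$. In particular,
$$m_{1/2,\Delta}(c)\ge(\log c)^{\Omega(\log\log c/\log\log\log c)}.$$

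(c) If $\Delta\ge0.14$, then $m_{1/2,\Delta}(c)=O(\lambda_{4,\varepsilon}(\kappa c))=O(\sqrt c\log c)$ for some $\varepsilon,\kappa>0$.

*Proof.* (a) We have $\theta^2+\frac18-|\theta|=(|\theta|-\frac12)^2-\frac18$, so $E_2\le1/8<\Delta/2$. Theorem 1 applies with $q=2$.

For the lower bound, use the Hadamard code $y_S=\prod_{i\in S}\sigma_i$, for $S\subseteq[k]$. Pairing $S$ with $S\triangle\{i\}$ makes it a parity code with $q=2$ and $\alpha=b=1$. Lemma 4 gives a hard table with gap 1 and $2^{k+1}$ rows. Apply Lemma 3.

(b) Apply Lemma 6 with $\alpha=4\Delta$. Since $|f_4|=1/8$, Lemma 4 gives gap at least $\Delta$ and cardinality $n^{O(1)}$. Lemma 3 gives the first bound. By Fact 3, length $c^{1/\kappa}$ allows $\log k=\Omega((\log\log c)^2/\log\log\log c)$.

(c) Consider $0.068+1.93\theta^2-1.065\theta^4-\theta$ on $[0,1]$. Its extrema are at $0$, at $1$, and near $0.284$ and $0.777$. Its absolute value is below $0.069$ at all four points. So $E_4<0.07\le\Delta/2$, and Theorem 1 applies with $q=4$. □

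For $0.14\le\Delta<1/4$, both bounds thus come from four-query codes. When the tolerance shrinks with $c$, the lower bound becomes nearly linear.

**Theorem 4.** (*Small Tolerance*) For fixed $t>2$ and $\Delta=(\log c)^{-t}$, we have $m_{1/2,\Delta}(c)\ge c^{1-2/t-o(1)}$.

*Proof.* We use Reed–Muller codes (see [17]). Let $q\ge4$ be a power of two. Consider polynomials $\psi$ in $d$ variables over $\mathbb F_q$, with degree at most $\lfloor(q-2)/d\rfloor$ in each variable. They take arbitrary values on a grid of $k\ge((q-1)/d)^d$ points. Encode $\sigma$ as $y_w=(-1)^{\operatorname{Tr}\psi(w)}$ for $w\in\mathbb F_q^d$, choosing $\psi$ so that $y$ equals $\sigma$ on the grid.

The total degree of $\psi$ is at most $q-2$, so $\psi$ sums to zero on every line. The lines through a grid point therefore split the other points into sets of size $q-1$, and the product over each set is that point's message bit. Add $(q^d-1)/(q-1)$ positions fixed to $+1$, and use one to pad each set. This is a parity code of locality $q$ with $\alpha=b=1$ and $n\le2q^d$.

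Next we reduce the factor $2^{q-1}$ in Lemma 4. Instead of all $z$ with a given product, use $L=O(q^4)$ independent random ones together with their negatives. By Hoeffding's inequality and a union bound, some choice preserves the average of $|\theta|$ to within $|f_q|/2$ for all $2^q$ values of $(y_j)_{j\in e}$. Each row type is now requested exactly $L$ times. The table has $2Ln=O(q^{d+4})$ rows and gap at least $|f_q|\ge q^{-2}$.

Let $q$ be the largest power of two that is at most $(\log c)^{t/2}$. Let $d$ be as large as possible subject to the table having at most $c$ rows. Then $d\le\log c$ and $q^d=c^{1-o(1)}$. Hence
$$k\ge q^{d(1-2/t-o(1))}=c^{1-2/t-o(1)},$$
and Lemma 3 applies. □

So no preprocessing gives a bound of the form $c^{1-\Omega(1)}\,\mathrm{poly}(1/\Delta)$ with absolute exponents. In this sense the linear dependence on cardinality in [16] cannot be improved by a fixed power.

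## 5. ABLATION STUDY

Theorem 3(a) uses correlated rows and a large K. This section proves that neither can be dropped.

**Theorem 5.** (*Random Partitions and Top-1*) Let $\beta=1/2$ and $\Delta=1/3$. In each of the following cases, some table of cardinality $c$ requires $\Omega(\sqrt c)$ probes, even though the recommender knows the table.

(a) $C=2$ and $K=1$, and the probes form a prefix of a uniformly random order of the rows. This case holds for every $\Delta\le1$.

(b) $C=c-1$ and $K=1$, where $c$ is a power of two, and the probes are arbitrary.

*Proof.* (a) Take $\lfloor c/2\rfloor$ blocks, each a $2\times2$ grid of rows. The groups of $A_1$ are the horizontal pairs, and those of $A_2$ are the vertical pairs. Under one hypothesis, $P_1$ selects an independent random horizontal pair in each block. Under the other, it selects a random vertical pair. Let $P_2$ be the complement of $P_1$.

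The utilities are $(1,0)$ and $(0,1)$ respectively. Unless two probes fall in one block, the answers are independent fair bits under both hypotheses. With $m$ probes, such a collision has probability $O(m^2/c)$.

(b) This is a version of Simon's problem [12]. The rows are the pairs $(w,s)\in\mathbb F_2^d\times\{\pm1\}$, where $c=2^d$. For $v\ne0$, the groups of $A_v$ are the sets $\{(w,s),(w+v,s)\}$. Choose $v^*\ne0$ uniformly, and choose $y:\mathbb F_2^d\to\{\pm1\}$ uniformly subject to $y(w+v^*)=y(w)$. The predicates split the rows by the sign of $s\,y(w)$.

Then $U_{v^*}=1$, and every other utility is the average of $c/4$ independent fair bits. With probability $1-o(1)$ all the others are at most $2/3$, so only $v^*$ is good.

Couple the run with a run on a fully random $y$. The two runs agree until two probed points differ by $v^*$. The second run is independent of $v^*$. So the recommender outputs $v^*$ with probability at most $(m^2+1)/(c-1)$. □

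## 6. RELATED WORK

**Attribute recommendation.** SeeDB [14] prunes candidates by sampling. Wang and Chakrabarti [16] give probabilistic guarantees and a sampling lower bound, and we take the utility and the accuracy measure from them. Macke et al. [9] sample adaptively to find the histograms closest to a target. These methods estimate each candidate from its own counts. Algorithm 1 infers most utilities from those of other attributes.

**Distance estimation.** The order $c/\log c$ for independent samples is due to Valiant and Valiant [13]. Jiao, Han and Weissman [6] obtain minimax rates by polynomial approximation, a method that we also use. Their lower bounds do not apply when the table is known and the rows can be chosen.

**Locally decodable codes.** The closest work in technique is that of Briët, Dvir and Gopi [3]. They characterize LDCs through the slow uniform convergence of smooth functions on the cube, using low-degree approximation and the theorem of [10]. We add the reduction from table size to cardinality, the realization of codes as $\ell 1$ utilities, and the coverage amplification that locates the threshold.

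To our knowledge, it is open whether binary constant-query LDCs of polynomial length exist. A recent preprint [18] reports improved constructions. Our explicit bounds use only [5], but Theorem 2 applies to any binary constant-query LDC.

**Learning and communication.** The case $q=2$ of Theorem 1 parallels Aaronson's theorem [1] that few measurements of a quantum state predict most others. Parity constraints on disjoint tuples, as in Lemma 4, are familiar from the hidden hypermatching problem of Verbin and Yu [15].

## 7. CONCLUSION

We studied 90% accurate recommendation of a constant fraction of the attributes, with black-box predicates and unlimited preprocessing. At fixed selectivity and tolerance, preprocessing saves a power of the cardinality. Deciding whether it always reduces the cost to $c^{o(1)}$ is equivalent to deciding whether binary constant-query LDCs of polynomial length exist. At selectivity one half, the cost is logarithmic above tolerance $1/4$ and exceeds every power of the logarithm below it.

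We leave open the case $\Delta=1/4$, the location of the threshold at other selectivities, and the efficient construction of the catalog.
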